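\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\CAV}{\textsc{C-CC-AV}}
\newcommand{\PAV}{\textsc{Plurality-C-CC-AV}}
\newcommand{\DAV}{\textsc{Condorcet-C-CC-AV}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\W}[1]{\mathsf{W[#1]}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\fav}{\mathrm{top}}
\newcommand{\probDef}[3]{\begin{quote}\textsc{#1}\\
\textbf{Input:} #2\\ \textbf{Question:} #3\end{quote}}

\title{Combinatorial Voter Control in\\ Two-Crossing and Three-Crossing Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In combinatorial voter control, an agent tries to make an alternative win by
recruiting at most $k$ voters, each of whom brings along a bundle of further
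voters. We study bundles consisting of all unregistered voters within swap
distance $d$ of the recruit, where $d$ is part of the input. Bulteau et al.\
showed that this problem is polynomial-time solvable for single-crossing
elections and $\W1$-hard in $k$ for single-peaked elections. We determine how
many crossings it takes to make it hard. For the Plurality rule it is
polynomial-time solvable for all two-crossing elections, but $\np$-hard and
$\W3$-hard in $k$ for three-crossing elections, even single-peaked ones. For the
Condorcet rule it is $\np$-hard with two crossings and $\W3$-hard with three.
Thus it is not $\W2$-complete unless $\W2=\W3$, which answers a question of
Kellerhals et al.\ for constructive control by adding voters. For Plurality we
also complete the classification by bundle size and swap distance.
\end{abstract}

\section{Introduction}
We study control by adding voters in the combinatorial model of Bulteau, Chen,
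Faliszewski, Niedermeier, and Talmon~\cite{BCFNT}. A campaign wants an
alternative $p$ to win and can afford to approach $k$ of the people who plan to
stay at home. A message aimed at one person also reaches others, so each action
adds a \emph{bundle} of voters. Bundles may overlap and may contain opponents of
$p$. If a message reaches exactly those whose rankings differ from the
addressee's by at most $d$ swaps, then the bundling function is called
\emph{full-$d$}.

For such functions, Bulteau et al.\ found a contrast between the two classical
domain restrictions. Under both the Plurality rule and the Condorcet rule,
control is hard for single-peaked elections but easy for single-crossing ones,
where the voters can be lined up so that each pair of alternatives changes its
order at most once. Their algorithms use the fact that all bundles are then
intervals of voters. This fails as soon as a pair may change its order twice, as
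it does when both political extremes side against the center.

Our two main findings, both for full-$d$ bundling functions with $d$ in the
input, are the following.
\begin{itemize}
\item Tractability does not depend on bundles being intervals. Plurality control
is polynomial-time solvable with two crossings per pair and becomes $\np$-hard
with three. Condorcet control becomes $\np$-hard with two.
\item The problem is harder than was known. With three crossings it is
$\W3$-hard in $k$ for both rules, and for Plurality this holds even if the
election is also single-peaked.
\end{itemize}

\medskip\noindent\emph{Related Work.}
Election control goes back to Bartholdi, Tovey, and Trick~\cite{BTT}. Besides the
results above, Bulteau et al.~\cite{BCFNT} proved $\W2$-hardness in $k$ for
arbitrary bundles and, for Plurality, $\W1$-hardness for bundles of size three.
Kellerhals et al.~\cite{KKZBC} extended the $\W2$-hardness to symmetric bundling
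functions, treated destructive control and voter deletion, and asked whether
these problems are $\W2$-complete. We know of no stronger parameterized hardness
result, and of no earlier extension of the single-crossing algorithms to a
larger domain.

Constantinescu and Wattenhofer~\cite{CW} showed that two-crossing elections can
be recognized in polynomial time and that they admit polynomial-time algorithms
for the Young and Chamberlin--Courant rules. The latter rule is hard for
three-crossing elections~\cite{MSV}.

Our algorithm uses two ideas from planar covering problems. Marx and
Pilipczuk~\cite{MP} search over separators in the Voronoi diagram of an unknown
solution. Browne and Chang~\cite{BC} contract Voronoi cells to obtain a planar
graph in which the balls containing any given point induce a connected subgraph.
We show that for two-crossing elections such a graph can also accommodate the
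alternatives, and that for a minimal solution it has constant radius.

\section{Preliminaries}
We write $[z]$ for $\{1,\dots,z\}$. Theorem numbers for~\cite{BCFNT} refer to
its arXiv version.

\paragraph{Elections and Voting Rules.}
An election $(C,V)$ has a set $C$ of alternatives and a set $V$ of voters, each
with a linear preference order over $C$. A voter $v$ is a \emph{$c$-voter} if her
first choice $\fav(v)$ is $c$, and $\score_c(X)$ is the number of $c$-voters in a
set $X$. The Plurality winners are the alternatives maximizing $\score_c(V)$. The
\emph{margin} of $p$ against $c$ is the number of voters preferring $p$ to $c$
minus the number preferring $c$ to $p$. The Condorcet rule elects $p$ exactly if
all its margins are positive. The \emph{swap distance} $\delta(v,w)$ is the
number of pairs of alternatives on which $v$ and $w$ disagree.

\paragraph{Domain Restrictions.}
An election is \emph{single-peaked} if there is an order of $C$, the axis, such
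that every prefix of every preference order is an interval of the axis.

\begin{definition}
An election is \emph{$r$-crossing} if its voters can be ordered so that, along
this order, the relative ranking of any two alternatives changes at most $r$
times.
\end{definition}

Two-crossing elections include those in which voters and alternatives lie on a
circle and voters rank by distance~\cite{CW}. They also include the elections
that are single-crossing on a tree, meaning that the voters form a tree in which,
for each pair of alternatives, both camps are connected: list the voters in
depth-first preorder. A two-crossing order, if one exists, can be found in
polynomial time~\cite[Theorem~7]{CW}.

\paragraph{Combinatorial Bundling Functions.}
Let $W$ be a set of $n$ unregistered voters. A \emph{bundling function} $\kappa$
assigns to each \emph{leader} $s\in W$ a bundle $\kappa(s)\subseteq W$ containing
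$s$. We put $\kappa(S)=\bigcup_{s\in S}\kappa(s)$ and denote the maximum bundle
size by $b$. We call $\kappa$ a \emph{ball bundling function} if there are radii
$r_s\ge0$ with
\[ \kappa(s)=\{v\in W\mid \delta(s,v)\le r_s\}\qquad\text{for all }s\in W. \]
It is \emph{full-$d$} if all radii equal $d$. In that case the \emph{bundling
graph} joins any two distinct voters of $W$ at distance at most $d$. Full-$d$
functions are symmetric, and they are anonymous in the sense of~\cite{BCFNT}.

\paragraph{Central Problem.}
For a voting rule $\mathcal R$, combinatorial constructive control by adding
voters is defined as follows.
\probDef{$\mathcal R$-C-CC-AV}
{An election $(C,V)$, a set $W$ of voters disjoint from $V$, a bundling function
$\kappa$ on $W$, an alternative $p\in C$, and $k\in\mathbb N$.}
{Is there a \emph{solution}, that is, a set $S\subseteq W$ with $|S|\le k$ such
that $p$ is among the $\mathcal R$-winners of $(C,V\cup\kappa(S))$?}
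Unless we say otherwise, domain restrictions refer to $(C,V\cup W)$.

\paragraph{Padding by Columns.}
We control swap distances with a device used in~\cite[Theorem~8]{BCFNT}
and~\cite[Lemma~10]{CW}. Start with a \emph{core} election with $\mu$
alternatives; its swap distances are below $\mu^2$. A \emph{column} is a function
from the voters to $\{-1,+1\}$. To \emph{append} columns $\chi_1,\dots,\chi_L$,
let every voter $v$ rank new pairs $\{y_1,\bar y_1\},\dots,\{y_L,\bar y_L\}$, in
this order, below the core, with $y_\ell$ above $\bar y_\ell$ exactly if
$\chi_\ell(v)=+1$.

\begin{lemma}\label{lem:pad}
Appending columns increases $\delta(v,w)$ by the number of columns on which $v$
and $w$ differ. It preserves single-peakedness and, for every nonempty set of
voters, the Plurality and Condorcet winners. An $r$-crossing order remains
$r$-crossing if each column changes its value at most $r$ times along it.
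\end{lemma}
\begin{proof}
The only new pairs on which voters can disagree are the pairs
$\{y_\ell,\bar y_\ell\}$, and everybody prefers each core alternative to each new
one. For single-peakedness, put $\bar y_L,\dots,\bar y_1$ before the core axis
and $y_1,\dots,y_L$ after it.
\end{proof}

\paragraph{Parameterized Complexity.}
See~\cite{FG} for the classes $\W1\subseteq\W2\subseteq\W3$ and for tree
decompositions. A problem with parameter $\ell$ is in $\W1$ if a nondeterministic
random access machine decides it with time, addresses, and register contents
bounded by $f(\ell)|I|^{O(1)}$ and makes all guesses during its last $g(\ell)$
steps, for computable $f$ and $g$~\cite{CFG}. In a tree decomposition, the nodes
whose bags meet a given connected vertex set form a subtree. A planar graph of
radius $r$ has treewidth at most $3r+1$~\cite{RS}.

\paragraph{Our Contributions.}
Table~\ref{tab} lists our results for restricted domains. The main ones are
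Theorems~\ref{thm:three} and~\ref{thm:two}. Theorem~\ref{thm:two} extends the
Plurality algorithm of~\cite[Theorem~9]{BCFNT} in three ways: it allows two
crossings, it allows each leader her own radius, and it does not restrict the
registered voters. Theorem~\ref{thm:three} raises the known hardness to $\W3$,
from $\W2$ in general and from $\W1$ for single-peaked Plurality elections with
full-$d$ functions. Its instances have unbounded $b$ and $d$.
Theorem~\ref{thm:wone} shows that for Plurality this is necessary unless
$\W1=\W3$. Finally, Theorem~\ref{thm:bthree} settles the full-$d$ Plurality
problem with $b=3$ for every $d\ge1$.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & single-crossing & two-crossing & three-crossing\\
\hline\hline
Plurality & $\mathsf P$ \cite{BCFNT} & $\mathsf P$ [Thm.~\ref{thm:two}]
 & $\np$-h and $\W3$-h, even if\\
 & & & single-peaked [Thm.~\ref{thm:three}]\\
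\hline
Condorcet & $\mathsf P$ \cite{BCFNT} & $\np$-h [Thm.~\ref{thm:cond}]
 & $\np$-h and $\W3$-h [Thm.~\ref{thm:three}]\\
\hline
\end{tabular}
\caption{Complexity of \CAV{} for full-$d$ bundling functions, with $d$ in the
input. The $\W3$-hardness is for the parameter $k$.}
\label{tab}
\end{table}

\section{Complexity for Unrestricted Elections}
This section treats Plurality elections with arbitrary preferences but small
bundles or a small radius.

\subsection{Solution Size}
By~\cite[Theorems~1 and~8]{BCFNT}, the problem is $\W1$-hard in $k$ both for
$b=3$ and for full-$1$ functions. We give matching upper bounds.

\begin{theorem}\label{thm:wone}
\PAV{} is $\W1$-complete for the parameter $k+b$. For full-$d$ bundling
functions it is also $\W1$-complete for the parameter $k+d$.
\end{theorem}
\begin{proof}
We use the machine characterization. Precompute the initial scores and their
maximum, and guess leaders $x_1,\dots,x_{k'}$ with $k'\le k$. It suffices to
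compute all nonzero score gains in time bounded by a function of the parameter.
For $k+b$, list the at most $kb$ added voters and remove repetitions.

For $k+d$, let $D(x,v)$ be the set of pairs on which $x$ and $v$ disagree. Before
guessing, tabulate all distances and all sets $D(x,v)$ of size at most $2d$. For
$x\in W$ and $j\le d$, also compute the nonzero numbers
\[ N(x,c,j,T)=|\{v\in W\mid \fav(v)=c,\ \delta(x,v)=j,\ T\subseteq D(x,v)\}|. \]
There are at most $2^dn^2$ of them. Store them in a trie whose children are
directly addressed, so that a lookup takes time depending only on $d$.

Only the first $d+1$ alternatives of each leader can gain points. For each such
$c$ and each $i$, we count the $c$-voters of $\kappa(x_i)$ that lie in no earlier
bundle $\kappa(x_\ell)$, $\ell<i$. Only leaders with $\delta(x_i,x_\ell)\le2d$
matter. Let $Z$ be the union of their sets $D(x_i,x_\ell)$, so $|Z|\le2dk$. Give
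$v\in\kappa(x_i)$ the type $(j,T)=(\delta(x_i,v),D(x_i,v)\cap Z)$. The type
determines whether $v\in\kappa(x_\ell)$, because
\[ \delta(x_\ell,v)=\delta(x_i,x_\ell)+j-2|D(x_i,x_\ell)\cap T|. \]
By inclusion--exclusion, the number of $c$-voters of type $(j,T)$ is
\[ \sum_{T\subseteq T'\subseteq Z,\ |T'|\le d}(-1)^{|T'\setminus T|}N(x_i,c,j,T'). \]
Summing over the appropriate types takes time depending only on $k+d$.
\end{proof}

\subsection{Combinatorial Parameters}
For full-$d$ functions, \PAV{} is polynomial-time solvable if $d=0$ or $b\le2$.
It is $\np$-hard for $(b,d)=(4,1)$, and for $b=3$ with a suitable
$d$~\cite[Section~3.2]{BCFNT}. The next theorem completes the classification:
for a fixed size bound $b$ and a fixed $d$, the problem is polynomial-time
solvable if $d=0$, $b\le2$, or $(b,d)=(3,1)$, and $\np$-hard otherwise.

\begin{theorem}\label{thm:bthree}
For full-$d$ bundling functions with $b\le3$, \PAV{} is polynomial-time solvable
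if $d=1$ and $\np$-hard for every fixed $d\ge2$.
\end{theorem}
\begin{proof}
Let $d=1$. The bundling graph has maximum degree at most two. Adjacent voters
with different first choices differ exactly by a swap of the first two positions.
Voters with equal orders have equal bundles, so their component is a clique.
Hence, in a component that is not a clique, every voter has at most one neighbor
with a different first choice.

In such a component we may assume that all leaders are $p$-voters. Indeed, a
non-$p$-voter $y$ with no $p$-voter in her bundle can be dropped. Otherwise
$\kappa(y)$ has exactly one $p$-voter $x$, and $y$ is the only non-$p$-voter of
$\kappa(x)$, so $x$ can replace $y$. Call a maximal connected set of $p$-voters
in such a component a \emph{run}. Leaders from different runs have disjoint
bundles.

We turn the instance into a set of \emph{items}. An item costs one leader, has a
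\emph{gain} for $p$, and offers a choice of \emph{loads}. A load is a multiset of
other alternatives that receive points.
\begin{enumerate}[(i)]
\item In a clique component with a $p$-voter, or in a run of at most two voters,
all bundles contain the same $p$-voters, so one leader suffices. We create one
item whose loads are given by these bundles. Each load has size at most one,
except that a triangle with one $p$-voter has gain one and a single load of the
form $\{c,c\}$.
\item In a run of $\ell\ge3$ voters, $j$ leaders gain at most $\min(3j,\ell)$.
This is attained by at most $j$ leaders whose two neighbors are both in the run.
We create $\lfloor\ell/3\rfloor$ items of gain three and one of gain
$\ell\bmod3$, all with empty load.
\end{enumerate}
Try each final score $z$ of $p$ with $\max_c\score_c(V)\le z\le|V|+n$. Build a
graph with $z-\score_c(V)$ \emph{slot} vertices for each $c\ne p$. An item with
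loads of size at most one becomes a vertex. Join it to all slots of $c$ if it
offers $\{c\}$, and to a private vertex if it offers the empty load; these edges
are weighted by its gain. If $n_c$ items have load $\{c,c\}$, add
$\min(n_c,\lfloor(z-\score_c(V))/2\rfloor)$ disjoint edges of weight one between
slots of $c$.

A choice of items and loads that keeps all rivals at or below $z$ yields a
matching with the same size and total gain: place the loads $\{c,c\}$ first and
use the remaining slots for the others. Conversely, every matching yields such a
choice. We therefore accept if, for some $z$, a matching with at most $k$ edges
has weight at least $z-\score_p(V)$. This is a weighted matching problem and is
solvable in polynomial time~\cite{Sch}.

Now let $d\ge2$. Satisfiability is $\np$-hard when clauses have at most three
literals and every variable occurs in exactly three clauses, twice positively and
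once negatively. This follows from Tovey's replacement of variables by cycles of
implications~\cite{Tov}, after negating some variables. Let there be $N$
variables. The core alternatives are $p$, $w$, and the clauses. For a variable
occurring positively in clauses $a,c$ and negatively in clause $e$, create four
unregistered voters
\[ v_1\colon a\succ c\succ p\succ e,\quad v_2\colon c\succ p\succ a\succ e,\quad
   v_3\colon p\succ c\succ e\succ a,\quad v_4\colon e\succ p\succ c\succ a, \]
who rank the remaining core alternatives below these, in a fixed order. Their
distances are $\delta(v_i,v_j)=2|i-j|$. For each $i\in[3]$ append $d-2$ columns
that are $+1$ exactly on $v_1,\dots,v_i$, and append $d+1$ columns that are $+1$
exactly on $v_1,\dots,v_4$. Now $\delta(v_i,v_j)=d|i-j|$, and voters of different
variables have distance above $d$. So the bundling graph consists of one path
$v_1v_2v_3v_4$ per variable.

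Let $k=N$ and $z=N+3$. Registered voters give $z$ points to $w$, three to $p$,
and $z-|c|+1$ to each clause $c$. Then $p$ wins exactly if all voters $v_3$ are
added and, for each clause $c$, some unregistered $c$-voter is not added. Given a
satisfying assignment, choose $v_4$ for true variables and $v_2$ for false ones.
Apart from the $p$-voters, this adds only the voters of false literals, so $p$
wins. Conversely, given a solution, set a variable to true exactly if its voter
$v_4$ is added. If $v_4$ is not added, then $v_3$ was added by the leader $v_2$,
so $v_1$ and $v_2$ are added. Thus the voters of all false literals are added,
and every clause has a true literal.
\end{proof}

\section{Two-Crossing and Three-Crossing Elections}
We now let $d$ be part of the input. We give the hardness results first and then
the algorithm.

\subsection{Hardness Results}
Three crossings suffice to encode any bipartite graph by swap distances.

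\begin{lemma}\label{lem:embed}
Consider a core election with a three-crossing order in which the unregistered
voters appear as $a_1,\dots,a_N,u_1,\dots,u_M$. Let $G$ be a bipartite graph
between $A=\{a_1,\dots,a_N\}$ and $\{u_1,\dots,u_M\}$ with at least one edge. In
polynomial time we can append columns and choose $d$ so that the order remains
three-crossing and the full-$d$ bundles are
\[ \kappa(a_i)=A\cup N_G(a_i),\qquad \kappa(u_j)=\{u_j\}\cup N_G(u_j). \]
\end{lemma}
\begin{proof}
Let $e=|E(G)|$. Put $\sigma_s(i)=+1$ if $i\ge s$ and $\sigma_s(i)=-1$ otherwise.
The column $[s,t,\pm]$ has value $\sigma_s(i)$ at $a_i$ and $\pm\sigma_t(j)$ at
$u_j$. It changes at most once among the $a_i$, at most once among the $u_j$, and
at most once in between. For every edge $a_su_t$ take the four columns
\[ [s,t,+],\quad[s+1,t+1,+],\quad[s,t+1,-],\quad[s+1,t,-]. \]
The inner product of $a_i$ and $u_j$ over these four columns is
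\[ \bigl(\sigma_s(i)-\sigma_{s+1}(i)\bigr)\bigl(\sigma_t(j)-\sigma_{t+1}(j)\bigr), \]
which is $4$ if $(i,j)=(s,t)$ and $0$ otherwise. So $a_i$ and $u_j$ differ on
none of the four columns in the first case and on exactly two in the second.

For every $u_j$, also take $4e$ columns that are $+1$ at $u_j$ and $-1$ at all
other unregistered voters. The number $\Delta$ of differing columns satisfies
\[ \Delta(a_i,a_{i'})\le4e\le6e-2,\qquad
\Delta(a_i,u_j)=\begin{cases}6e-2&\text{if }a_iu_j\in E(G),\\6e&\text{otherwise,}\end{cases} \]
and $\Delta(u_j,u_{j'})\ge8e$ for $j\ne j'$. Append $\mu^2$ copies of each column
and put $d=(6e-1)\mu^2$. Core distances are below $\mu^2$, so $\delta\le d$ holds
exactly when $\Delta\le6e-2$. This gives the stated bundles. Each registered
voter copies the column values of the closest preceding unregistered voter, or of
$a_1$ if there is none, which creates no further changes.
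\end{proof}

\begin{theorem}\label{thm:three}
For three-crossing elections and full-$d$ bundling functions with $d$ in the
input, both \PAV{} and \DAV{} are $\np$-hard, and $\W3$-hard for the parameter
$k$. For Plurality, this holds even if the election is also single-peaked.
\end{theorem}
\begin{proof}
We give polynomial-time reductions from the following problem, which is
$\W3$-complete for the parameter $h$~\cite[Chapter~7]{FG}. It is also $\np$-hard,
as it contains \textsc{Independent Set}.
\probDef{Weighted Antimonotone 3-Normalized Satisfiability}
{A formula $\Phi=\bigwedge_{i\in[r]}\bigvee_{j\in[t]}\bigwedge_{x\in T_{ij}}\neg x$
over $N$ variables, and $h\in[N]$.}
{Does $\Phi$ have a satisfying assignment with exactly $h$ true variables?}
Here all disjunctions have been given the same length $t$ by repeating terms.
Both reductions set $k=h$. They have one unregistered \emph{selector} per
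variable; these are the voters $a_i$ of Lemma~\ref{lem:embed}. The other
unregistered voters are \emph{followers}. We describe the core election and the
graph $G$, and then apply Lemmas~\ref{lem:pad} and~\ref{lem:embed}.

\smallskip\noindent\emph{Plurality.}
The core alternatives are $(e_1,\dots,e_\mu)=(g,p,c_1,\dots,c_r,w)$. Every
$e_\ell$-voter has the order
\[ e_\ell\succ e_{\ell-1}\succ\dots\succ e_1\succ e_{\ell+1}\succ\dots\succ e_\mu. \]
These orders are single-peaked, and they are single-crossing when sorted by
$\ell$. The selectors are $g$-voters, so they come first. For each variable there
are two followers, both $p$-voters, adjacent only to its selector. For each
$(i,j)$ there is a follower $u_{ij}$, a $c_i$-voter, adjacent to the selectors of
the variables in $T_{ij}$. With $z=N+2h+t$, the registered voters give $z$ points
to $w$, $z-2h$ to $p$, $z-t+1$ to each $c_i$, and none to $g$.

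To win, $p$ needs $2h$ further points. A selector's bundle has two $p$-voters and
a follower's bundle has at most one, so a solution must consist of $h$ selectors.
After adding any $h$ selectors' bundles, $p$ and $w$ have $z$ points and $g$ has
$N\le z$. Alternative $c_i$ has at most $z$ points exactly if some $u_{ij}$ is
not added, that is, if some $T_{ij}$ contains no selected variable. Hence $p$
wins exactly if setting the selected variables to true, and all others to false,
satisfies $\Phi$.

\smallskip\noindent\emph{Condorcet.}
The core alternatives are $p$ and $Q=\{c_1,\dots,c_r,w\}$. Fix an order of $Q$. A
voter of \emph{type} $Y\subseteq Q$ ranks $Y$, then $p$, then $Q\setminus Y$,
using the fixed order within both sets. We list the voters by type in the order
\[ Q,\ \{c_1\},\ \dots,\ \{c_r\},\ \{w\},\ \emptyset. \]
A pair containing $p$ changes at most three times, and a pair within $Q$ at most
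twice.

The selectors have type $Q$ and come first. For each variable there are $N+2$
followers of type $\emptyset$, adjacent only to its selector. For each $(i,j)$
there are two followers, of types $\{c_i\}$ and $Q$, both adjacent to the
selectors of $T_{ij}$. Together these two lower the margin of $p$ against $c_i$
by two and leave its other core margins unchanged. Let $\gamma=h(N+2)-N$, so
$\gamma>h$. Register $t-1$ voters of type $\{w\}$, and as many voters of type $Q$
or $\emptyset$ as are needed to make the margin against $w$ equal to $1-\gamma$.
The margin against each $c_i$ is then $1-\gamma+2(t-1)$.

A follower's bundle has at most one voter who prefers $p$ to $w$. So a set of at
most $h$ leaders with $\ell$ selectors raises the margin against $w$ by at most
$h$ if $\ell=0$, and by at most $\ell(N+2)-N+(h-\ell)$ if $\ell\ge1$. This is
below $\gamma$ unless $\ell=h$. For $h$ selectors, the final margin against $w$
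is $1$. The final margin against $c_i$ is $1+2(t-1-n_i)$, where $n_i$ is the
number of indices $j$ such that $T_{ij}$ contains a selected variable. All
margins are positive exactly if $n_i<t$ for all $i$, that is, if the selection
satisfies $\Phi$.
\end{proof}

For the Condorcet rule, two crossings already give $\np$-hardness.

\begin{theorem}\label{thm:cond}
For two-crossing elections and full-$d$ bundling functions with $d$ in the input,
\DAV{} is $\np$-hard, even if distinct bundles are disjoint and $b\le6$.
\end{theorem}
\begin{proof}
We reduce from the following $\np$-complete problem~\cite{DyF}.
\probDef{Planar Exact Cover by 3-Sets}
{A family of three-element subsets of a universe, with a planar incidence graph.}
{Does some subfamily contain each element exactly once?}
By Kaufmann and Wiese~\cite{KW}, we can compute in polynomial time a subdivision
$G$ of the incidence graph with a two-page book embedding. This is a vertex order
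$v_1,\dots,v_L$ and a partition $E(G)=E_1\cup E_2$ such that no part has edges
$v_iv_j$ and $v_{i'}v_{j'}$ with $i<i'<j<j'$. An exact cover exists if and only
if there are $x_e,y_i\in\{0,1\}$ with
\begin{equation}\label{eq:cover}
\sum_{e\ni v_i}x_e=\begin{cases}1&\text{if $v_i$ is an element,}\\
\deg(v_i)\,y_i&\text{otherwise.}\end{cases}
\end{equation}

\smallskip\noindent\emph{Voters.}
The voter order consists of $2L$ consecutive \emph{sites}, each followed by one
registered \emph{separator} voter. A site is a sequence of \emph{couples}, that
is, pairs of consecutive voters. The unregistered voters are partitioned into
\emph{blocks}:
\begin{enumerate}[(i)]
\item for $v_iv_j\in E_1$, a block with one couple in site $i$ and one in site $j$;
\item for $v_iv_j\in E_2$, a block with one couple in site $L+i$ and one in site $L+j$;
\item for each non-element $v_i$, a block of $\deg(v_i)\le3$ consecutive couples
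in site $L+i$.
\end{enumerate}
Site $i\in[L]$ also has one registered couple for each edge of $E_2$ at $v_i$.
Site $L+i$ has one registered couple if $v_i$ is an element. Within a site, we
list first the couples of edges to earlier vertices and then those of edges to
later vertices, each group by decreasing index of the other endpoint. The
remaining couples come last.

The \emph{span} of a block is the smallest interval of voters containing it. By
the book embedding and the order within sites, any two blocks either have
disjoint spans, or one of them lies between the two couples of the other.

\smallskip\noindent\emph{Preferences.}
The core alternatives are $p,c_1,\dots,c_{2L}$. Reading site indices modulo $2L$,
let $A_i$ consist of the sites $i,\dots,i+L-1$ and the $L-1$ separators between
them. Identify voters with their positions. Since $A_i$ or its complement is an
interval $[\alpha,\beta]$, one of the polynomials
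$\pm(x-\alpha+\frac12)(x-\beta-\frac12)$ is positive on $A_i$ and negative on all
other voters. Assign it to $c_i$, and assign the zero polynomial to $p$. Voter
$x$ ranks the alternatives by decreasing value at $x$, with a fixed tie-breaking
order. The difference of two of these polynomials is convex or concave, so the
core election is two-crossing. Exactly the voters in $A_i$ prefer $c_i$ to $p$.

Let $d=\mu^2$. For every block append $d+1$ columns that are $+1$ exactly on its
span. These columns change at most twice, are constant on every block, and
distinguish any two blocks. By Lemma~\ref{lem:pad}, the election remains
two-crossing and the full-$d$ bundles are the blocks. Put $k=|W|$.

\smallskip\noindent\emph{Correctness.}
Sets of blocks correspond bijectively to vectors $(x,y)$ as follows. We have
$x_e=1$ if $e\in E_1$ and its block is added, or if $e\in E_2$ and its block is
not added. We have $y_i=1$ if the block of $v_i$ is added. Let $n_i$ be the
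number of couples of site $i$ in the final election. For $i\in[L]$, the
difference $n_i-n_{L+i}$ is the left side of~\eqref{eq:cover} minus its right
side.

Put $m_i=n_i+\dots+n_{i+L-1}$. The margin of $p$ against $c_i$ is
$2+2(m_{i+L}-m_i)$. So $p$ wins exactly if $m_i\le m_{i+L}$ for all $i\in[2L]$,
that is, if $m_i=m_{i+L}$ for all $i$. In that case all $m_i$ are equal, whence
$n_i-n_{i+L}=m_i-m_{i+1}=0$. Conversely, $n_i=n_{i+L}$ for all $i$ implies
$m_i=m_{i+L}$ for all $i$. Thus $p$ wins exactly if~\eqref{eq:cover} holds.
\end{proof}

\subsection{A Polynomial-Time Algorithm for Plurality}
Fix a two-crossing order $w_1,\dots,w_n$ of $W$, and let $C_W$ be the set of
first choices of these voters. We show that a minimal solution, together with the
voters and the alternatives, forms a graph of bounded treewidth. The algorithm
cannot build this graph, as it depends on the solution. It can, however,
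enumerate the subproblems that a tree decomposition of such a graph may produce.

\begin{lemma}\label{lem:planar}
There are a connected graph $H$ and a map $\rho\colon W\to V(H)$ such that:
\begin{enumerate}[(i)]
\item $\dist_H(\rho(v),\rho(w))=\delta(v,w)$ for all $v,w\in W$;
\item the graph $H^+$ is planar, where $H^+$ arises from $H$ by adding the
vertices $W\cup C_W$, the edges $\{v,\rho(v)\}$ and $\{v,\fav(v)\}$ for $v\in W$,
and the edges $\{w_i,w_{i+1}\}$ for $i<n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Place $w_1,\dots,w_n$ in this order on the boundary of a disk. For each pair of
alternatives on which $W$ is not unanimous, the two camps are complementary
circular intervals. Choose a line strictly separating them, with distinct lines
for distinct pairs. The lines cut the disk into convex regions. These are the
vertices of $H$, and two regions are adjacent if they share a segment of positive
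length. Let $\rho(v)$ be the region containing $v$.

Adjacent regions are separated by exactly one line. A segment between generic
interior points of two regions crosses each line separating them once and crosses
no other line. So the distance in $H$ is the number of separating lines, which
proves~(i).

Draw each vertex of $H$ at an interior point of its region. Join it by straight
segments to the voters of the region and to the midpoints of the sides shared
with other regions. Draw the edges $\{w_i,w_{i+1}\}$ along the circle. No two
edges cross.

Now take a second copy of the disk with the same lines. Any two alternatives of
$C_W$ have a line, as their supporters disagree on them. For $c\in C_W$, let
$K_c$ be the set of points of this disk that lie, for every
$c'\in C_W\setminus\{c\}$, strictly on the side of the line for $\{c,c'\}$ where
$c$ is preferred. The sets $K_c$ are convex, relatively open, and pairwise
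disjoint, and $K_c$ contains all $c$-voters. Draw $c$ at an interior point of
$K_c$ and join it to its voters by segments. Gluing the two disks along their
boundary embeds $H^+$ in the sphere.
\end{proof}

Call $S\subseteq W$ \emph{irredundant} if each $s\in S$ has a \emph{private}
$p$-voter, that is, a $p$-voter in $\kappa(s)\setminus\kappa(S\setminus\{s\})$.
Every inclusion-minimal Plurality solution is irredundant: removing a leader
without a private $p$-voter keeps the score of $p$ and raises no other score.

The next proof uses the contraction of Voronoi cells as in~\cite{BC}; we include
that argument. We write $S^*=\{s^*\mid s\in S\}$ for a copy of $S$ that is
disjoint from $W$.

\begin{lemma}\label{lem:tw}
Let $\kappa$ be a ball bundling function and let $S\ne\emptyset$ be irredundant.
There are a map $\nu\colon W\to S$ and a graph $\Gamma$ on $W\cup C_W\cup S^*$ of
treewidth at most $13$ such that:
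\begin{enumerate}[(i)]
\item $\Gamma$ contains all edges $\{w_i,w_{i+1}\}$, $\{v,\fav(v)\}$, and
$\{v,\nu(v)^*\}$;
\item for each $v\in\kappa(S)$, the set $S_v^*=\{s^*\mid s\in S,\ v\in\kappa(s)\}$
contains $\nu(v)^*$ and induces a connected subgraph of $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $H$ from Lemma~\ref{lem:planar}. For $s\in S$ and $h\in V(H)$ put
$\varphi_s(h)=\dist_H(\rho(s),h)-r_s$. Then $v\in\kappa(s)$ if and only if
$\varphi_s(\rho(v))\le0$. Assign each $h$ to the leader $s$ minimizing
$\varphi_s(h)$, breaking ties by a fixed order of $S$. The vertices assigned to
$s$ form its \emph{cell}. Let $\nu(v)$ be the leader whose cell contains
$\rho(v)$. A private voter $u$ of $s$ has $\nu(u)=s$, so no cell is empty.

Let $h$ be in the cell of $s$ and let $h'$ lie on a shortest path from $\rho(s)$
to $h$. For each $t\in S$, the triangle inequality gives
$\varphi_t(h)-\varphi_s(h)\le\varphi_t(h')-\varphi_s(h')$. A leader that takes
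precedence over $s$ at $h'$ would thus do so at $h$. Hence $h'$ is in the cell of
$s$, and this cell is connected and contains $\rho(s)$.

Obtain $\Gamma$ from $H^+$ by contracting the cell of each $s$ to a vertex $s^*$.
Then $\Gamma$ is planar and satisfies~(i). Each $s^*$ is within distance two of
$p$, through a private $p$-voter. So every voter is within distance three of $p$,
and every alternative of $C_W$ is within distance four. Hence the treewidth of
$\Gamma$ is at most $3\cdot4+1=13$.

For~(ii), let $t\in S$ and $v\in\kappa(t)$, and take a shortest path in $H$ from
$\rho(t)$ to $\rho(v)$. If a vertex $h$ of this path is in the cell of $s$, then
\[ \varphi_s(\rho(v))\le\varphi_s(h)+\dist_H(h,\rho(v))
   \le\varphi_t(h)+\dist_H(h,\rho(v))=\varphi_t(\rho(v))\le0. \]
So the path contracts to a walk from $t^*$ to $\nu(v)^*$ within $S_v^*$.
\end{proof}

We now express a tree decomposition of $\Gamma$ in terms of the input. A set
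$X\subseteq W$ \emph{splits} an alternative $c$ if both $X$ and $W\setminus X$
contain a $c$-voter.

\begin{definition}
A \emph{piece} is a pair $(X,B)$ of subsets of $W$ such that $|B|\le14$, the set
$X$ splits at most $14$ alternatives, and at most $28$ of the pairs
$\{w_i,w_{i+1}\}$ have exactly one member in $X$.

Pieces $(X_1,B_1)$ and $(X_2,B_2)$ \emph{merge into} a piece $(X,B)$ if $X$ is
the disjoint union of $X_1$ and $X_2$ and, with $X_0=W\setminus X$ and $B_0=B$,
\begin{equation}\label{eq:merge}
\kappa(B_0\cup B_1\cup B_2)\cap X_i\subseteq\kappa(B_i)\qquad\text{for }i=0,1,2.
\end{equation}
\end{definition}

The set $X$ is determined by whether it contains $w_1$ and by at most $28$
positions. Hence there are only polynomially many pieces.

\begin{lemma}\label{lem:pieces}
Let $\kappa$ be a ball bundling function and let $S\ne\emptyset$ be irredundant.
There is a rooted tree with a piece $(X_\tau,B_\tau)$, $B_\tau\subseteq S$, at
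each node $\tau$, such that:
\begin{enumerate}[(i)]
\item at the root, $X_\tau=W$;
\item at a leaf, $|X_\tau|\le1$ and $\kappa(S)\cap X_\tau=\kappa(B_\tau)\cap X_\tau$;
\item every inner node has two children, whose pieces merge into its piece;
\item for each $s\in S$, the nodes $\tau$ with $s\in B_\tau$ form a nonempty subtree.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a rooted tree decomposition of the graph $\Gamma$ of Lemma~\ref{lem:tw} with
bags $\beta_\tau$ of size at most $14$. By duplicating bags, we may assume that
every inner node has two children and that every voter $v$ has her own leaf
$\lambda(v)$, whose bag contains $v$. Let $X_\tau$ be the set of voters whose
leaf is $\tau$ or lies below $\tau$. For $s\in S$ put
$Z_s=\{s^*\}\cup\nu^{-1}(s)$, and let
\[ B_\tau=\{s\in S\mid Z_s\cap\beta_\tau\ne\emptyset\}. \]
The sets $Z_s$ are pairwise disjoint and connected. This gives $|B_\tau|\le14$
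and~(iv), and (i) is clear.

A connected vertex set of $\Gamma$ that contains a voter in $X_\tau$ and a voter
outside $X_\tau$ meets $\beta_\tau$. The stars formed by an alternative and its
voters are pairwise disjoint, so $X_\tau$ splits at most $14$ alternatives. Each
vertex is in at most two edges $\{w_i,w_{i+1}\}$, so at most $28$ of these edges
leave $X_\tau$. Hence $(X_\tau,B_\tau)$ is a piece.

For $v\in\kappa(S)$, let $T_v$ be the set of nodes $\tau$ with
$v\in\kappa(B_\tau)$. These are the nodes whose bags meet
$\bigcup_{s^*\in S_v^*}Z_s$. By Lemma~\ref{lem:tw}(ii), this union is connected
and contains $v$. So $T_v$ is a subtree containing $\lambda(v)$, which
proves~(ii).

For~(iii), let $\tau_0$ have children $\tau_1,\tau_2$, and use the notation
of~\eqref{eq:merge}. Suppose $v\in X_i\cap\kappa(B_j)$ with $j\ne i$. The tree
path from $\tau_j$ to $\lambda(v)$ passes through $\tau_i$, and both its ends are
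in $T_v$. Thus $\tau_i\in T_v$, that is, $v\in\kappa(B_i)$.
\end{proof}

\begin{theorem}\label{thm:two}
\PAV{} is polynomial-time solvable if $(C,W)$ is two-crossing and $\kappa$ is a
ball bundling function, in particular if $\kappa$ is full-$d$ with $d$ in the
input. The registered voters may have arbitrary preferences.
\end{theorem}
\begin{proof}
If $p$ already wins, accept. Otherwise compute a two-crossing order of $W$, and
run the following dynamic program for each possible final score
$z\in\{0,\dots,|V|+n\}$ of $p$.

For $X\subseteq W$, let $\partial X$ consist of $p$ and the alternatives split by
$X$. A \emph{record} is a tuple $(X,B,q,f)$, where $(X,B)$ is a piece,
$q\in\{0,\dots,n\}$, and $f\colon\partial X\to\{0,\dots,n\}$. We put $f(c)=0$ for
$c\notin\partial X$. Since $|\partial X|\le15$, there are polynomially many
records. We \emph{derive} records by two rules.
\begin{description}
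\item[Start.] Let $(X,B)$ be a piece with $|X|\le1$ such that
$\score_c(V)+\score_c(\kappa(B)\cap X)\le z$ for all $c\in C$. Derive
$(X,B,0,f)$, where $f(c)=\score_c(\kappa(B)\cap X)$ for $c\in\partial X$.
\item[Merge.] Let $(X_1,B_1,q_1,f_1)$ and $(X_2,B_2,q_2,f_2)$ be derived records
whose pieces merge into a piece $(X,B)$. Suppose that
$\score_c(V)+f_1(c)+f_2(c)\le z$ for all $c\in\partial X_1\cup\partial X_2$. Put
\[ q=q_1+q_2+|(B_1\cup B_2)\setminus B|,\qquad f=(f_1+f_2)|_{\partial X}, \]
and derive $(X,B,q,f)$ if it is a record.
\end{description}
We apply the rules until no new record appears, which takes polynomial time. We
accept if, for some $z$, we derive a record $(W,B,q,f)$ with $q+|B|\le k$ and
$\score_p(V)+f(p)=z$.

\smallskip\noindent\emph{Soundness.}
We claim that each derived record $(X,B,q,f)$ has a \emph{witness}, a set $R$
with $B\subseteq R\subseteq W$ such that:
\begin{enumerate}[(a)]
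\item $|R\setminus B|\le q$;
\item $\kappa(R)\setminus X\subseteq\kappa(B)$;
\item $\score_c(\kappa(R)\cap X)=f(c)$ for all $c\in\partial X$;
\item $\score_c(V)+\score_c(\kappa(R)\cap X)\le z$ for all $c\in C$.
\end{enumerate}
For Start, take $R=B$. For Merge, take $R=R_1\cup R_2\cup B$, where $R_1$ and
$R_2$ are witnesses of the two given records. Property~(a) is immediate.
Property~(b) follows from (b) for $R_1,R_2$ and from~\eqref{eq:merge} with $i=0$.
By~(b) for $R_2$ and~\eqref{eq:merge} with $i=1$,
\[ \kappa(R_2\cup B)\cap X_1\subseteq\kappa(B_2\cup B)\cap X_1
   \subseteq\kappa(B_1)\subseteq\kappa(R_1). \]
With the symmetric statement, this shows that $\kappa(R)\cap X$ is the disjoint
union of $\kappa(R_1)\cap X_1$ and $\kappa(R_2)\cap X_2$.

If $c\in\partial X_1\setminus\partial X_2$, then $X_1$ contains a $c$-voter and
$X_2$ does not split $c$, so $X_2$ contains no $c$-voter. The same holds with the
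indices exchanged. Therefore
\begin{equation}\label{eq:sum}
\score_c(\kappa(R)\cap X)=f_1(c)+f_2(c)\qquad
\text{for all }c\in\partial X_1\cup\partial X_2.
\end{equation}
As $\partial X\subseteq\partial X_1\cup\partial X_2$, this proves~(c), and it
proves~(d) for these alternatives. For any other alternative, all its
unregistered voters lie in one of $X_1$, $X_2$, and $W\setminus X$, so (d) is
inherited from $R_1$ or $R_2$. The claim follows. By (a), (c), and~(d), a witness
of an accepted record is a solution.

\smallskip\noindent\emph{Completeness.}
Let $S$ be an inclusion-minimal solution; it is nonempty and irredundant. Let $z$
be the resulting score of $p$, and take the tree of Lemma~\ref{lem:pieces}. For a
node $\tau$, let $R_\tau$ be the union of the sets $B_\sigma$ over $\tau$ and its
descendants, and put
\[ q_\tau=|R_\tau\setminus B_\tau|,\qquad
   f_\tau(c)=\score_c(\kappa(S)\cap X_\tau)\quad\text{for }c\in\partial X_\tau. \]
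We show from the leaves upward that $(X_\tau,B_\tau,q_\tau,f_\tau)$ is derived.
At a leaf, Start applies by Lemma~\ref{lem:pieces}(ii), since no final score
exceeds $z$.

Let $\tau$ have children $\tau_1,\tau_2$. By the argument for~\eqref{eq:sum},
$f_{\tau_1}(c)+f_{\tau_2}(c)=\score_c(\kappa(S)\cap X_\tau)$ for all
$c\in\partial X_{\tau_1}\cup\partial X_{\tau_2}$. So the score test of Merge is
passed and the resulting function is $f_\tau$. By Lemma~\ref{lem:pieces}(iv), a
leader in $R_{\tau_i}\setminus B_{\tau_i}$ occurs only strictly below $\tau_i$.
Hence $R_\tau\setminus B_\tau$ is the disjoint union of
\[ R_{\tau_1}\setminus B_{\tau_1},\qquad R_{\tau_2}\setminus B_{\tau_2},\qquad
   (B_{\tau_1}\cup B_{\tau_2})\setminus B_\tau, \]
and Merge produces $q_\tau$.

At the root we have $X_\tau=W$ and $R_\tau=S$. Thus $q_\tau+|B_\tau|=|S|\le k$
and $\score_p(V)+f_\tau(p)=z$, and the algorithm accepts.
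\end{proof}

\section{Conclusion}
For full-$d$ bundling functions with $d$ in the input, and assuming
$\mathsf P\ne\np$, combinatorial control by adding voters is tractable up to
exactly two crossings under Plurality and exactly one under the Condorcet rule.

Several questions remain. The polynomial in Theorem~\ref{thm:two} has a very
large degree, and a practical algorithm would need a much smaller family of
pieces. We have proved $\W3$-hardness but not membership in $\W3$; the obstacle
is that a score counts unboundedly many voters. Finally, we do not know the
complexity of the Condorcet problem for two-crossing elections when it is
parameterized by $k$.

\begin{thebibliography}{99}
\bibitem{BTT} J.~J. Bartholdi III, C.~A. Tovey, and M.~A. Trick.
How hard is it to control an election?
\emph{Mathematical and Computer Modelling}, 16(8--9):27--40, 1992.

\bibitem{BC} R.~Browne and H.-C. Chang.
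Single-criteria metric $r$-dominating set problem via minor-preserving support.
arXiv:2604.00219, 2026.

\bibitem{BCFNT} L.~Bulteau, J.~Chen, P.~Faliszewski, R.~Niedermeier, and N.~Talmon.
Combinatorial voter control in elections. arXiv:1406.6859, 2014.
Journal version: \emph{Theoretical Computer Science}, 589:99--120, 2015.

\bibitem{CFG} Y.~Chen, J.~Flum, and M.~Grohe.
Machine-based methods in parameterized complexity theory.
\emph{Theoretical Computer Science}, 339:167--199, 2005.

\bibitem{CW} A.~Constantinescu and R.~Wattenhofer.
Voting in two-crossing elections. In \emph{Proc.\ IJCAI}, 2022. arXiv:2205.00474.

\bibitem{DyF} M.~E. Dyer and A.~M. Frieze. Planar 3DM is NP-complete.
\emph{Journal of Algorithms}, 7(2):174--184, 1986.

\bibitem{FG} J.~Flum and M.~Grohe. \emph{Parameterized Complexity Theory}.
Springer, 2006.

\bibitem{KW} M.~Kaufmann and R.~Wiese.
Embedding vertices at points: Few bends suffice for planar graphs.
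\emph{Journal of Graph Algorithms and Applications}, 6(1):115--129, 2002.

\bibitem{KKZBC} L.~Kellerhals, V.~Korenwein, P.~Zschoche, R.~Bredereck, and J.~Chen.
On the computational complexity of variants of combinatorial voter control in
elections. In \emph{Proc.\ TAMC}, 2017. arXiv:1701.05108.

\bibitem{MP} D.~Marx and M.~Pilipczuk.
Optimal parameterized algorithms for planar facility location problems using
Voronoi diagrams. arXiv:1504.05476, 2015.

\bibitem{MSV} N.~Misra, C.~Sonar, and P.~R. Vaidyanathan.
On the complexity of Chamberlin--Courant on almost structured profiles.
In \emph{Proc.\ ADT}, 2017.

\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. III. Planar tree-width.
\emph{Journal of Combinatorial Theory, Series B}, 36(1):49--64, 1984.

\bibitem{Sch} A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Tov} C.~A. Tovey. A simplified NP-complete satisfiability problem.
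\emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.
\end{thebibliography}
\end{document}
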